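# THE NESTEROV–TODD DIRECTION AND STRONG REGULARITY: PATH FOLLOWING WITHOUT CONVEXITY OR STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

This paper concerns nonlinear complementarity systems with Lipschitz Jacobians over a symmetric cone of rank $r$, including the Karush–Kuhn–Tucker (KKT) systems of nonconvex semidefinite programs. Neither monotonicity nor strict complementarity is assumed. We show that a solution is strongly regular exactly when the Nesterov–Todd (NT) systems at nearby central points are uniformly invertible, and that the two constants agree.

We then bound the cost of following a path of strongly regular solutions from its initial point. Suppose that the normalized data change by at most $T$, and that $\kappa$ is a known bound on the condition number along the path. For KKT systems, $O(\sqrt r\,(\kappa^4T+\kappa^2\ln(2/\varepsilon)))$ full NT steps find the endpoint to accuracy $\varepsilon$, however often the rank of the solution changes. For general systems the same holds with $(8\kappa)^{r_0+3}$ in place of $\kappa^4$, where $r_0$ is the largest rank of an irreducible summand of the cone. With an auxiliary descent step, the number of steps is polynomial in $r$, $\kappa$, $T$ and $\ln(1/\varepsilon)$ for all such systems over all symmetric cones.

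**AMS (MOS) Subject classification:** primary 90C51, 90C33; secondary 90C22, 90C31, 65H20

**Key words and phrases:** Symmetric cones, Nesterov–Todd direction, strong regularity, nonlinear semidefinite programming, continuation, condition number.

**Contents**

1. Introduction
2. A Variational Analysis of the Complementarity Set
3. Nesterov–Todd Directions near Strongly Regular Solutions
4. Proof of Lemma 3.2
5. Proof of Lemma 3.3
6. Proof of Lemma 3.4

## 1 Introduction

The cost of following a solution of a smooth system of equations by Newton's method is governed by conditioning, see Shub–Smale [22]. Convexity plays no part in this principle. For conic problems the situation is less satisfactory. The logarithmic complexity bounds for interior point methods rest on monotonicity or a global substitute for it. The local theory for nonconvex semidefinite programs rests on strict complementarity, which fails at every point of a solution path where a rank changes.

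Hauser [9] proved that, for a linear conic program and a fixed barrier parameter $\mu$, the Nesterov–Todd direction [17, 18] is the Newton direction of a suitable target map. Quadratic convergence to the center follows. This raises the question whether the NT process also obeys the principle above, uniformly in $\mu$ and without convexity. Our main result, Theorem 3.10, shows that it does for the KKT systems of programs over arbitrary symmetric cones. It also does so for general systems when the irreducible summands of the cone have bounded rank.

Let $E$ be a Euclidean Jordan algebra with unit $e$, rank $r$ and trace inner product. Let $K$ be its open symmetric cone, and let $r_0$ be the largest rank of an irreducible summand. Let $Y$ be a Euclidean space. We consider systems

$$G(z)=0,\qquad z\in\mathcal C:=\{(x,s,y)\in\bar K\times\bar K\times Y:\ \langle x,s\rangle=0\},\tag{1.1}$$

where $G$ takes values in $E\times Y$. We call (1.1) a *gradient system* if

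$$G(x,s,y)=(x,0)+\nabla\mathcal L(s,y)\tag{1.2}$$

for a real function $\mathcal L$. The KKT system of $\min\{f(y):g(y)\in\bar K\}$ has this form, with $\mathcal L=f(y)-\langle s,g(y)\rangle$. Equality constraints are covered by including their multipliers in $y$. Nonlinear complementarity problems, where $G=s-f(x)$, are in general not gradient systems.

We assume throughout that

$$\|G'(z)\|\le2,\qquad\|G'(z)-G'(z')\|\le\|z-z'\|\tag{1.3}$$

on a convex open set $\Omega$ that contains the ball of radius 2 around each solution considered. If $G'$ is locally Lipschitz, this can be arranged near a solution by dilating the variables and multiplying $G$ by a constant. For gradient systems one multiplies $\mathcal L$ instead, which only rescales $x$.

Let $u_+$ be the projection of $u\in E$ onto $\bar K$, and put $u_-=u_+-u$. By Moreau's decomposition, $\Psi(u,y)=(u_+,u_-,y)$ is a 1-Lipschitz bijection from $E\times Y$ onto $\mathcal C$. Thus (1.1) amounts to finding a zero of the nonsmooth map $\Phi=G\circ\Psi$. For $\sigma\in(0,1]$, we call a zero $p^*$ *$\sigma$-regular* if

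$$\|\Phi(p)-\Phi(p')\|\ge\sigma\|p-p'\|\tag{1.4}$$

for all $p,p'$ in the open ball $B_\sigma(p^*)$. We then say that the condition number is at most $\kappa=1/\sigma$.

By invariance of domain, $p^*$ is $\sigma$-regular for some $\sigma$ exactly when $G(z)=q$, $z\in\mathcal C$, has a locally unique solution that is Lipschitz in $q$ near $0$. This is Robinson's *strong regularity* [20]. It allows $x+s$ to be singular, and a strongly regular KKT point need not be a minimizer. At a local minimizer of a nonlinear semidefinite program, it follows from constraint nondegeneracy and the strong second-order sufficient condition, see Sun [23].

Let $P$ denote the quadratic representation of $E$. The scaling point of $x,s\in K$ is the unique $w\in K$ with $P(w)s=x$. The NT direction $d=(h,k,l)$ at $z=(x,s,y)$ is defined by

$$G'(z)d=-G(z),\qquad P(w)^{-1}h+k=\mu x^{-1}-s.\tag{1.5}$$

A *full NT step* replaces $z$ by $z+d$.

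Suppose that $G$ is deformed by a total amount $T$ and that a solution stays $\sigma$-regular. Theorem 3.10 shows that

$$O\Big(\sqrt r\,\kappa^2\big((8\kappa)^{n+1}T+\ln(2/\varepsilon)\big)\Big)$$

full NT steps carry the initial solution to within $\varepsilon$ of the final one. Here $n=1$ for gradient systems, and $n=\min\{r_0,\lceil64\kappa^2\rceil\}$ otherwise. In particular, $n\le2$ for all products of second-order cones. The bound involves neither the number of rank changes nor the smallest nonzero eigenvalue of a solution.

For non-gradient systems with large irreducible summands, we do not know whether NT steps alone achieve a bound polynomial in $\kappa$. We obtain such a bound by adding a descent step. All counts refer to exact arithmetic with exact spectral decompositions, and the algorithms use the value of $\kappa$.

Let us compare these results with earlier work.

- Yamashita–Yabe [25] proved local superlinear convergence of primal-dual methods for nonlinear semidefinite programs. Okuno [19] analyzed their central path without nondegeneracy. Both assume strict complementarity. We remove this assumption at strongly regular solutions, and obtain a linear rate. For the orthant, degenerate barrier paths were studied by Wright–Orban [24].
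- Smoothing Newton methods can converge locally without strict complementarity, see Chan–Sun [2]. Dai et al. [5] recently proved polynomial complexity for such a method on linear conic programs.
- Non-monotone problems have been treated under global hypotheses, such as the $P_*$ property [12, 15] and uniform nonsingularity [4]. Our hypothesis is needed only near the path.
- Dontchev et al. [6] follow strongly regular paths of polyhedral variational inequalities. Each of their steps solves linearized variational inequalities, whereas (1.5) is one linear system.
- Ma–Sun [16] recently showed that strong regularity is equivalent to the Aubin property for generalized equations over $C^2$-cone reducible sets. This gives another way to verify our hypothesis.

Our starting point is that every solution of the homogeneous equation $h+P(w)k=0$ is the difference of two complementary pairs. This follows from Moreau's decomposition and the group action, in the spirit of Gowda–Sznajder [8]. Strong regularity is a condition on such differences, see Kummer [13].

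The difficulty is that the two pairs may lie far from the current iterate, where (1.4) says nothing. They cannot simply be moved closer, because $\mathcal C$ is curved and the eigenvalues of $x-s$ may occupy all scales. We overcome this by an inertia argument for gradient systems. For general systems we cut the spectrum at a scale that depends on the direction.

## 2 A Variational Analysis of the Complementarity Set

We use the following facts from Faraut–Korányi [7]. Every $a\in E$ has a spectral decomposition $\sum a_ic_i$ with an orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$. The multiplication operator $L(a)$ acts on $E_{ij}$ by $(a_i+a_j)/2$, and $P(a)$ acts by $a_ia_j$. We have $E_{ij}=0$ if $c_i,c_j$ belong to different irreducible summands.

For an index set $\alpha$, the space $E_\alpha=\bigoplus_{i,j\in\alpha}E_{ij}$ is a subalgebra, and the orthogonal projection $\xi\mapsto\xi_\alpha$ preserves $\bar K$. If $i\ne j$ and $\xi\in E_{ij}$ has $\|\xi\|^2=2$, then $c_i,c_j,\xi$ multiply like the standard basis of the real symmetric $2\times2$ matrices. Commutators $[L(a),L(b)]$ are derivations. Finally, if $g=P(a)$ with $a\in K$, then

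$$gK=K,\qquad P(gx)=gP(x)g,\qquad(gx)^{-1}=g^{-1}x^{-1}.$$

In particular, $0\prec a\preceq b$ implies $P(a)\preceq P(b)$, as one sees by reducing to $b=e$.

For a self-adjoint operator $V$ on $E$ with $0\preceq V\preceq I$, put

$$D_V(\xi,l)=(V\xi,\ V\xi-\xi,\ l).$$

This map is injective and has norm at most 1. Moreover, $\|(D_V-D_{V'})(\xi,l)\|=\sqrt2\,\|(V-V')\xi\|$. For $V(w)=P(w)(I+P(w))^{-1}$, the range of $D_{V(w)}$ is $\{(h,k,l):h+P(w)k=0\}$. Hence (1.5) is uniquely solvable exactly when the square operator $G'(z)D_{V(w)}$ is invertible. We write $\sigma_{\min}$ for the smallest singular value.

The *central points* are those with $x\in K$ and $s=\mu x^{-1}$. They are parametrized by

$$\Psi_\mu(u,y)=(\phi_\mu(u),\phi_\mu(-u),y),\qquad\phi_\mu(\lambda)=\tfrac12\big(\lambda+\sqrt{\lambda^2+4\mu}\big),$$

where $\phi_\mu$ acts on eigenvalues and $u=x-s$. Put $\Phi_\mu=G\circ\Psi_\mu$. Since $0\le\phi_\mu(\lambda)-\lambda_+\le\sqrt\mu$, we have

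$$\|\Psi_\mu(p)-\Psi(p)\|\le\sqrt{2r\mu}.\tag{2.1}$$

At a central point, $w=x/\sqrt\mu$. Differentiating $s=\mu x^{-1}$ gives $\phi_\mu'(u)=V(w)$ and $\Phi'_\mu=G'D_{V(w)}$. If $u=\sum\lambda_ic_i$, then $V(w)$ acts on $E_{ij}$ by

$$\frac{w_iw_j}{1+w_iw_j}=\frac{x_i+x_j}{x_i+x_j+s_i+s_j}=\int_0^1\phi_\mu'\big(\theta\lambda_i+(1-\theta)\lambda_j\big)\,d\theta.\tag{2.2}$$

We call $V$ *admissible at* $u=\sum\lambda_ic_i$ if, for some numbers $\theta_i>0$, it acts on $E_{ij}$ by

$$V_{ij}=\begin{cases}\dfrac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}&\text{if }(\lambda_i,\lambda_j)\ne(0,0),\\[2ex]\dfrac{\theta_i\theta_j}{1+\theta_i\theta_j}&\text{otherwise.}\end{cases}\tag{2.3}$$

**Lemma 2.1.** *If (1.4) holds in a neighborhood of $p=(u,y)$, then $\sigma_{\min}(G'(\Psi(p))D_V)\ge\sigma$ for every $V$ that is admissible at $u$.*

*Proof.* Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues of $u$, and fix $(\xi,l)$. On $E_\beta$ put $g=P(\sum_{i\in\beta}\theta_i^{1/2}c_i)$ and

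$$a=(g+g^{-1})^{-1}\xi_\beta,\qquad b=ga_+-g^{-1}a_-,\qquad b'=ga_--g^{-1}a_+.$$

The expressions for $b$ and $b'$ are differences of orthogonal elements of $\bar K$. Therefore

$$b-b'=\xi_\beta,\qquad b_+-b'_+=ga=V\xi_\beta.$$

Next, let $A=\sum4(\lambda_i-\lambda_j)^{-1}[L(\xi_{ij}),L(c_i)]$, where the sum is over the pairs $i<j$ that lie in two different sets among $\alpha,\beta,\gamma$. This is a derivation. Summing over the same pairs, we have

$$A\Big(\sum_m t_mc_m\Big)=\sum\frac{t_i-t_j}{\lambda_i-\lambda_j}\,\xi_{ij}.$$

Consider the curves

$$u^1(t)=e^{tA}\big(u+t(\xi_\alpha+b+\xi_\gamma)\big),\qquad u^2(t)=u+tb'.$$

The automorphism $e^{tA}$ commutes with taking positive parts. For small $t>0$ it follows that

$$u^1(t)_+=e^{tA}(u_++t\xi_\alpha+tb_+),\qquad u^2(t)_+=u_++tb'_+.$$

Hence $(u^1-u^2)/t\to\xi$ and $(u^1_+-u^2_+)/t\to V\xi$. Apply (1.4) to $(u^1(t),y+tl)$ and $(u^2(t),y)$, divide by $t$, and let $t\downarrow0$. $\square$

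The iterates will only be approximately central. We measure this by

$$\delta(x,s;\mu)=\|\mu^{-1}P(x^{1/2})s-e\|.$$

Its square is $\mu^{-2}\langle P(x)s,s\rangle-2\mu^{-1}\langle x,s\rangle+r$. Thus $\delta$ is invariant under $(x,s)\mapsto(g^{-1}x,gs)$ for $g=P(a)$, $a\in K$. Since $P(x)\preceq L(x)^2$, we also obtain the known inequality [21]

$$\delta(x,s;\mu)\le\|\mu^{-1}x\circ s-e\|.\tag{2.4}$$

With $g=P(w^{1/2})$ and $v=g^{-1}x=gs$, we have $\delta=\|\mu^{-1}v^2-e\|$.

**Lemma 2.2.** *Let $z=(x,s,y)$ satisfy $x,s\in K$ and $\delta=\delta(x,s;\mu)\le1/10$. Let $\hat z=\Psi_\mu(x-s,y)$, and let $w,\hat w$ be the scaling points of $z,\hat z$. Then*

$$\|z-\hat z\|\le2\delta\sqrt\mu,\qquad\|V(w)-V(\hat w)\|\le\tfrac32\delta.$$

*Proof.* Put $a=\hat x-x=\hat s-s$ and $\bar a=P(x^{-1/2})a$. Take the inner product of $a$ with the identity

$$a+\mu(x^{-1}-\hat x^{-1})=\mu x^{-1}-s.$$

Since $\langle a,x^{-1}-\hat x^{-1}\rangle=\sum\bar a_i^2/(1+\bar a_i)$, this gives

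$$\|a\|^2+\mu\frac{\|\bar a\|^2}{1+\|\bar a\|}\le\mu\delta\|\bar a\|.$$

Hence $\|\bar a\|\le2\delta$ and $\|a\|^2\le2\mu\delta^2$, which proves the first claim.

The point $\hat x$ lies between $(1\mp2\delta)x$ in the cone order, and $x=gv$ lies between $\sqrt{\mu(1\mp\delta)}\,w$. Therefore $\hat w$ lies between $e^{\mp3\delta}w$, and $P(\hat w)$ lies between $e^{\mp6\delta}P(w)$. The second claim follows because $t/(1+t)$ is operator monotone and has slope at most $1/4$ as a function of $\ln t$. $\square$

For gradient systems, $G'(z)D_V$ can be replaced by a self-adjoint operator. Put $H=\mathcal L''(s,y)$, and let $S_z(V)$ be the self-adjoint operator on $E\times E\times Y$ with quadratic form

$$(\xi,k,l)\mapsto\|\xi+k\|^2-\langle V\xi,\xi\rangle+\langle H(k,l),(k,l)\rangle.$$

Note that $S_z(V)$ decreases as $V$ increases.

**Lemma 2.3.** *For a gradient system and $J=G'(z)D_V$,*

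$$\tfrac16\min\{1,\sigma_{\min}(J)\}\le\sigma_{\min}(S_z(V))\le\sigma_{\min}(J).$$

*Proof.* We have $S_z(V)(\xi,k,l)=(a,b)$, where

$$a=k+\xi-V\xi,\qquad b=J(\xi,l)+G'(z)(a,a,0).$$

Choosing $k$ so that $a=0$ gives the upper bound. The lower bound follows from $\|J(\xi,l)\|\le\|b\|+2\sqrt2\|a\|\le3\|(a,b)\|$ and $\|(\xi,k,l)\|\le\sqrt2\|(\xi,l)\|+\|a\|$. $\square$

## 3 Nesterov–Todd Directions near Strongly Regular Solutions

Lemma 2.1 controls admissible operators at points of $\mathcal C$. We now transfer this control to central points, for an explicit range of $\mu$.

**Notational Convention 3.1.** Given $\sigma=1/\kappa$, put $n=1$ for gradient systems and $n=\min\{r_0,\lceil64\kappa^2\rceil\}$ otherwise. Define $\mu_0$ by

$$\sqrt{r\mu_0}=(\sigma/8)^{n+1}.$$

In all cases $\sqrt{r\mu_0}\le\sigma^2/64$.

**Lemma 3.2.** *Let $(u,y)\in E\times Y$, $\mu>0$, $\eta\in(0,1)$ and $N=\min\{r_0,\lceil\eta^{-2}\rceil\}$. For every $\xi\in E$ there exist $u'\in E$ and an operator $V'$ admissible at $u'$ such that*

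$$\|u-u'\|\le\sqrt{r\mu}\,\eta^{-N},\qquad\|\Psi_\mu(u,y)-\Psi(u',y)\|\le\sqrt{2r\mu}\,\eta^{-N},$$

$$\|\phi_\mu'(u)\xi-V'\xi\|\le\sqrt2\,\eta\|\xi\|.$$

The proof is given in Section 4. Suppose that (1.4) holds on an open ball around $p$ of radius greater than $\sqrt{r\mu}\,\eta^{-N}$. Applying Lemmas 3.2 and 2.1 to each direction separately, and using (1.3), we obtain

$$\sigma_{\min}(\Phi'_\mu(p))\ge\sigma-4\eta-\sqrt{2r\mu}\,\eta^{-N}.\tag{3.1}$$

**Lemma 3.3.** *Let $p^*$ be a $\sigma$-regular zero. Then $\sigma_{\min}(\Phi_\mu'(p))\ge\sigma/13$ whenever $\|p-p^*\|\le\sigma/2$ and $0<\mu\le\mu_0$.*

The proof is given in Section 5.

**Lemma 3.4.** *Let $p^*$ be a $\sigma$-regular zero, and let $p\in B_\sigma(p^*)$ satisfy $\|\Phi(p)\|\le\sigma^2/4$. Then one can compute $p^+\in B_\sigma(p^*)$ with*

$$\|\Phi(p^+)\|\le\big(1-2^{-45}(r\kappa)^{-10}\big)\|\Phi(p)\|.$$

*This requires one evaluation of $G$ and $G'$, three spectral decompositions, and a number of arithmetic operations polynomial in $\dim(E\times Y)$.*

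We call this a *descent step*. It is constructed in Section 6.

**Theorem 3.5 (NT and Strong Regularity).** *At every zero $p^*$ of $\Phi$,*

$$\liminf_{p\to p^*,\ \mu\downarrow0}\sigma_{\min}(\Phi_\mu'(p))=\liminf_{p,p'\to p^*,\ p\ne p'}\frac{\|\Phi(p)-\Phi(p')\|}{\|p-p'\|}.$$

*In particular, $p^*$ is strongly regular if and only if the NT operators $G'D_{V(w)}$ at nearby central points have uniformly bounded inverses.*

*Proof.* To prove "$\ge$", take any positive $\sigma$ below the right-hand side. Then (1.4) holds near $p^*$. In (3.1), let first $(p,\mu)\to(p^*,0)$ and then $\eta\to0$.

For the converse we use the classical lifting argument, cf. John [10]. Suppose that $\sigma_{\min}(\Phi'_\mu)\ge\sigma>0$ on a small ball $B_{2\rho}(p^*)$ for all small $\mu$. Every segment of length less than $\sigma\rho$ that starts at $\Phi_\mu(p^*)$ lifts to a path in $B_\rho(p^*)$ starting at $p^*$. This defines a $C^1$ right inverse $\Theta$ on $B_{\sigma\rho}(\Phi_\mu(p^*))$, with Lipschitz constant $1/\sigma$.

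Since $\Phi_\mu$ is 2-Lipschitz, $\Theta\circ\Phi_\mu$ is defined on $B_{\sigma\rho/2}(p^*)$. Its set of fixed points there is closed and contains $p^*$. It is also open, because $\Phi_\mu$ is locally injective. Thus $\Phi_\mu$ satisfies (1.4) on this ball, which does not depend on $\mu$. Now let $\mu\downarrow0$. $\square$

For gradient systems this yields a finite test, which corresponds for the orthant to Kojima's criterion [11]. At $p^*=(u^*,y^*)$, let $V_0$ and $V_1$ be the operators obtained from (2.3) by replacing its second line by $0$ and $1$ respectively.

**Corollary 3.6.** *A solution $z^*=\Psi(p^*)$ of a gradient system is strongly regular if and only if $S_{z^*}(V_0)$ and $S_{z^*}(V_1)$ are nonsingular and have the same inertia.*

*Proof.* The interior points of the segment from $V_0$ to $V_1$ are admissible. If $z^*$ is strongly regular, Lemmas 2.1 and 2.3 bound the eigenvalues of $S_{z^*}$ away from zero on the whole segment. Hence the inertia is constant.

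Conversely, equal inertia and the monotonicity of eigenvalues imply that $S_{z^*}(V)$ is nonsingular whenever $V_0\preceq V\preceq V_1$. Every limit point of $\phi'_\mu(u)$ as $(u,\mu)\to(u^*,0)$ lies in this interval. To see this, pass to a subsequence along which the Jordan frames converge and use the middle expression in (2.2). Compactness, Lemma 2.3 and Theorem 3.5 complete the proof. $\square$

**Theorem 3.7 (Central Path).** *Let $p^*$ be a $\sigma$-regular zero. For $0<\mu\le\mu_0$, the map $\Phi_\mu$ has exactly one zero $p_\mu$ in $B_\sigma(p^*)$. It is a $C^1$ function of $\mu$, and $\|p_\mu-p^*\|\le3\kappa\sqrt{r\mu}$.*

*Proof.* By (2.1), $\|\Phi_\mu-\Phi\|\le3\sqrt{r\mu}<\sigma^2/2$. Together with (1.4), this gives the distance bound for every zero in $B_\sigma(p^*)$. It also shows that $\Phi_\mu$ and $\Phi$ have the same degree at $0$ on $B_{\sigma/2}(p^*)$. This degree is $\pm1$, because $\Phi$ is injective there and vanishes at $p^*$.

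By Lemma 3.3, $\det\Phi'_\mu$ has a constant nonzero sign on this ball. Hence there is exactly one zero. Differentiability follows from the implicit function theorem. $\square$

Next we prove a form of the quadratic convergence in [9] that is uniform in $\mu$. For $z=(x,s,y)\in K\times K\times Y$, put

$$p(z)=(x-s,y),\qquad\mathcal E(z)=\delta(x,s;\mu)+\mu^{-1/2}\|G(z)-q\|,\qquad\mathcal E_*=\sigma^2/2000.$$

The shift $q$ will be used for initialization.

**Theorem 3.8 (Uniform Quadratic Convergence).** *Let $p^*$ be a $\sigma$-regular zero, $0<\mu\le\mu_0$ and $\|q\|\le\sigma^2/16$. Suppose that $p(z)\in B_\sigma(p^*)$ and $\mathcal E(z)\le\mathcal E_*$. Then the full NT step for $G-q$ is well defined, and its result $z^+$ satisfies*

$$z^+\in K\times K\times Y,\qquad p(z^+)\in B_{\sigma/2}(p^*),\qquad\mathcal E(z^+)\le500\kappa^2\mathcal E(z)^2\le\mathcal E_*/4.$$

*If $q=0$, then also $\|z-\Psi(p^*)\|\le5\kappa\sqrt{r\mu}$.*

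*Proof.* Write $p=p(z)$ and $\mathcal E=\mathcal E(z)$. Lemma 2.2 and (2.1) give $\|z-\Psi(p)\|\le2\delta\sqrt\mu+\sqrt{2r\mu}$. Therefore

$$\sigma\|p-p^*\|\le\|\Phi(p)\|\le\|q\|+3\sqrt{r\mu}.$$

This proves the last claim and shows that $\|p-p^*\|\le\sigma/8$. By Lemmas 3.3 and 2.2,

$$\sigma_{\min}(G'(z)D_{V(w)})\ge\sigma/13-2\delta\sqrt\mu-3\sqrt2\,\delta\ge\sigma/14.\tag{3.2}$$

Hence the NT direction $d=(h,k,l)$ exists and is unique.

Put $g=P(w^{1/2})$, $\bar h=g^{-1}h$ and $\bar k=gk$. The second equation of (1.5) becomes

$$\bar h+\bar k=b:=\mu v^{-1}-v,\qquad\text{where}\quad\|b\|\le\frac{\delta\sqrt\mu}{\sqrt{1-\delta}}\le1.01\,\delta\sqrt\mu.$$

Split $b=b_1+b_2$ along the spectral subspaces of $g$ for eigenvalues $\le1$ and $>1$. Then $d_0=(gb_1,g^{-1}b_2,0)$ has norm at most $\|b\|$, and $d-d_0$ lies in the range of $D_{V(w)}$. By (3.2),

$$\|d\|\le\|b\|+14\kappa\big(\|G(z)-q\|+2\|b\|\big)\le30\kappa\mathcal E\sqrt\mu.$$

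In particular, $p(z^+)\in B_{\sigma/2}(p^*)$. Since $\langle\bar h,\bar k\rangle=\langle h,k\rangle$, this bound also controls the scaled direction:

$$\|\bar h\|^2+\|\bar k\|^2=\|b\|^2-2\langle h,k\rangle\le\|b\|^2+\|d\|^2\le902\kappa^2\mathcal E^2\mu.$$

The right-hand side is less than $\mu/4$, so $v+\bar h$ and $v+\bar k$ lie in $K$. Their Jordan product is $\mu e+\bar h\circ\bar k$. By the invariance of $\delta$ and (2.4),

$$\delta(x+h,s+k;\mu)\le\|\bar h\|\,\|\bar k\|/\mu\le451\kappa^2\mathcal E^2.$$

Finally, $\|G(z^+)-q\|\le\|d\|^2/2\le450\kappa^2\mathcal E^2\mu$. As $\sqrt\mu\le1/64$, the bound on $\mathcal E(z^+)$ follows. $\square$

**Example 3.9.** The restriction to nearly central points cannot be dropped, even at weighted centers. For $0<\rho<1$, consider

$$\min\ y_2-\rho y_1^2\quad\text{subject to}\quad\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix}\succeq0.$$

The minimizer $y=0$ has $x=\operatorname{diag}(1,0)$ and $s=\operatorname{diag}(0,1)$. It is strictly complementary, nondegenerate and second-order sufficient, hence strongly regular.

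For $t>0$, the point $y=(0,t)$, $x=\operatorname{diag}(1,t)$, $s=\operatorname{diag}(\rho^2t,1)$ satisfies $G=0$. It is a weighted center with weights $(\rho^2t,t)$, and $w_1w_2=1/\rho$. The homogeneous NT system has the solution $l_1=h_{12}=1$, $k_{12}=-\rho$, with all other independent entries zero. Thus (1.5) is singular along this entire weighted path, although the ratio of the weights can be arbitrarily close to 1.

**Theorem 3.10 (Path Following).** *Let $G_t$, $0\le t\le T$, satisfy (1.3) and $\|G_t-G_{t'}\|\le|t-t'|$ on a common set $\Omega$. Let $p^*(t)$ be a continuous path of $\sigma$-regular zeros of $\Phi^t=G_t\circ\Psi$, where $\kappa=1/\sigma$ is known. Put $n=1$ if all $G_t$ are gradient systems, and $n=\min\{r_0,\lceil64\kappa^2\rceil\}$ otherwise.*

*Given $p_0\in B_\sigma(p^*(0))$ and $\varepsilon\in(0,1)$, a point within distance $\varepsilon$ of $\Psi(p^*(T))$ can be computed as follows, with absolute implied constants.*

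*i) If $\|\Phi^0(p_0)\|\le(\sigma/8)^{n+1}$, it suffices to take*

$$O\Big(\sqrt r\,\kappa^2\big((8\kappa)^{n+1}T+\ln(2/\varepsilon)\big)\Big)$$

*full NT steps.*

*ii) If $\|\Phi^0(p_0)\|\le\sigma^2/8$, it suffices to take*

$$O\big((r\kappa)^{10}(\kappa^2T+n\ln(8\kappa))\big)$$

*descent steps, followed by $O(\sqrt r\,\kappa^2\ln(2/\varepsilon))$ full NT steps.*

*Proof.* For $t'$ near $t$, continuity and (1.4) give

$$\sigma\|p^*(t')-p^*(t)\|\le\|\Phi^t(p^*(t'))\|\le|t-t'|.$$

Hence the path is $\kappa$-Lipschitz.

i) Start with $t=0$, $\mu=\mu_0$, $z=\Psi_{\mu_0}(p_0)$ and $q=G_0(z)$. Then $\mathcal E(z)=0$ and $\|q\|\le4\sqrt{r\mu_0}\le\sigma^2/16$. Carry out the following three phases, taking one full NT step for $G_t-q$ after each update:

1. Move $q$ along a segment to $0$, by at most $\mathcal E_*\sqrt{\mu_0}/2$ at a time.
2. Increase $t$ to $T$, by at most $\mathcal E_*\sqrt{\mu_0}/2$ at a time.
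3. Replace $\mu$ by $\mu/(1+\theta)$, where $\theta=\mathcal E_*/(2\sqrt r)$, until $\mu\le\varepsilon^2\mu_0$.

We claim that $\mathcal E(z)\le\mathcal E_*/4$ and $p(z)\in B_{\sigma/2}(p^*(t))$ before each update. This holds initially. An update in the first two phases adds at most $\mathcal E_*/2$ to $\mathcal E$. An update in the third phase leads to a value of at most $(1+\theta)\mathcal E+\theta\sqrt r$. In either case the new value is at most $\mathcal E_*$, and $p^*(t)$ moves by less than $\sigma/2$. Theorem 3.8 therefore applies and restores the claim.

With the largest permitted updates, the three phases take

$$O(\sqrt r\kappa^2),\qquad O\big(1+\sqrt r\kappa^2(8\kappa)^{n+1}T\big),\qquad O\big(\sqrt r\kappa^2\ln(2/\varepsilon)\big)$$

steps. By Theorem 3.8, the final error is at most $5\kappa\varepsilon\sqrt{r\mu_0}\le\varepsilon$.

ii) We maintain a point $p\in B_\sigma(p^*(t))$ with $\|\Phi^t(p)\|\le\sigma^2/8$. Such a point is within $\sigma/8$ of $p^*(t)$. After $t$ is increased by at most $\sigma^2/8$, the distance is at most $\sigma/4$ and the residual is at most $\sigma^2/4$. By Lemma 3.4, $O((r\kappa)^{10})$ descent steps halve the residual.

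We thus reach $t=T$ after $\lceil8\kappa^2T\rceil$ rounds. Another $O(n\ln(8\kappa))$ halvings reduce the residual to $(\sigma/8)^{n+1}$. Now apply i) to the single system $G_T$. $\square$

Since $n\le r$, the bound in ii) is always polynomial. With $T=0$, part i) gives local linear convergence of the short-step NT method at every strongly regular solution. The theorem also has a global consequence.

**Corollary 3.11.** *Suppose that (1.3) and (1.4) hold on the whole space. Then (1.1) has a unique solution, and it can be approximated from $p_0=0$ within the bounds of Theorem 3.10, with $T=\|G(0)\|$.*

*Proof.* By (1.4), $\Phi$ is injective and has closed range. The range is also open, by invariance of domain. Hence $\Phi$ is a homeomorphism of $E\times Y$. If $T=0$, the solution is $0$. Otherwise apply Theorem 3.10 to $G_t=G-(1-t/T)G(0)$. Subtracting a constant preserves the form (1.2). $\square$

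## 4 Proof of Lemma 3.2

*Proof.* The squares of all three inequalities are additive over the irreducible summands. We may therefore work in one summand, whose rank is at most $r_0$.

Let $w=\sum w_ic_i$ be the scaling point of $\Psi_\mu(u,y)$. Then $x_i=\sqrt\mu\,w_i$ and $s_i=\sqrt\mu/w_i$. Put $V=V(w)$ and $m_i=\max\{w_i,1/w_i\}$. For a threshold $\tau\in\{\eta^{-1},\dots,\eta^{-N}\}$, define

$$\alpha=\{i:w_i>\tau\},\qquad\beta=\{i:m_i\le\tau\},\qquad\gamma=\{i:w_i<1/\tau\},$$

$$u'=\sum_{i\in\alpha}x_ic_i-\sum_{i\in\gamma}s_ic_i.$$

The elements $x-u'_+$ and $s-u'_-$ are diagonal in the same frame and have all eigenvalues in $[0,\tau\sqrt\mu]$. This proves the first two inequalities for every choice of $\tau$.

Let $V'$ be given by (2.3) at $u'$, with $\theta_i=w_i$. We compare it with (2.2).

- If $i,j\in\beta$, the entries agree.
- If $i\in\alpha$ and $j\in\gamma$, they agree because $x_i/s_j=w_iw_j$.
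- If $i\in\alpha$ and $j\in\alpha\cup\beta$, they differ by $1/(1+w_iw_j)$. This is at most $\eta$ if $j\in\alpha$ or $m_i\ge\tau/\eta$.
- If $i\in\gamma$ and $j\in\gamma\cup\beta$, they differ by $w_iw_j/(1+w_iw_j)$. This is at most $\eta$ if $j\in\gamma$ or $m_i\ge\tau/\eta$.

Call a pair *bad* for $\tau$ if, after ordering it suitably,

$$m_j\le\tau<m_i<\tau/\eta.$$

Since all entries lie in $[0,1]$, we have shown that

$$\|(V-V')\xi\|^2\le\eta^2\|\xi\|^2+\sum_{\text{bad pairs}}\|\xi_{ij}\|^2.\tag{4.1}$$

The $N$ intervals $(\tau,\tau/\eta)$ are disjoint, so each pair is bad for at most one threshold. If $N=\lceil\eta^{-2}\rceil$, some threshold therefore makes the last sum at most $\eta^2\|\xi\|^2$.

If $N=r_0$, note that a threshold with a bad pair has in its interval one of the numbers $m_i$ other than the smallest. There are at most $r_0-1$ such numbers, so some threshold has no bad pair. In both cases (4.1) gives the third inequality. $\square$

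## 5 Proof of Lemma 3.3

*Proof.* For a general system take $\eta=\sigma/8$, so that $N=n$ and $\sqrt{r\mu}\,\eta^{-N}\le\sigma/8$. Then (3.1) gives

$$\sigma_{\min}(\Phi'_\mu(p))\ge\sigma-(4+\sqrt2)\sigma/8>\sigma/13.$$

Now consider a gradient system, for which we only know that $\sqrt{r\mu}\le\sigma^2/64$. Write $p=(u,y)$, $u=\sum\lambda_ic_i$, $z=\Psi_\mu(p)$ and $V=\phi'_\mu(u)$. Put $\tau=\sigma/(4\sqrt r)$.

For $|t|\le\tau$, the point $(u+te,y)$ lies in $B_\sigma(p^*)$, and

$$\|z-\Psi(u+te,y)\|\le\sqrt{2r\mu}+\sigma/4\le\sigma/2.$$

Lemma 2.1 and (1.3) show that $\sigma_{\min}(G'(z)D_W)\ge\sigma/2$ for every $W$ admissible at one of these points. By Lemma 2.3,

$$\sigma_{\min}(S_z(W))\ge\sigma/12\tag{5.1}$$

for all such $W$, and hence for their limits.

Let $W^t$ act on $E_{ij}$ by the number

$$\int_0^1\mathbf 1\{\theta\lambda_i+(1-\theta)\lambda_j+t>0\}\,d\theta.$$

Unless $\lambda_i=\lambda_j=-t$, this number is the first expression in (2.3) for $u+te$, and it is continuous in $t$. Thus $W^t$ is admissible and continuous except at finitely many values of $t$.

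At an exceptional value, the entries with $\lambda_i=\lambda_j=-t$ jump from 0 to 1, and all other entries are continuous. We fill each jump by a segment. Its interior points are admissible at $u+te$, with all $\theta_i$ equal. We obtain a continuous path from $W^{-\tau}$ to $W^{\tau}$ along which (5.1) holds. Consequently, for every $m$, the $m$-th eigenvalues of $S_z(W^{-\tau})$ and $S_z(W^\tau)$ have the same sign, and both have modulus at least $\sigma/12$.

We now regard $\phi_\mu'$ as a smoothed step function, as in Chen–Mangasarian [3]. It increases from 0 to 1, and

$$\phi'_\mu(-\tau)=1-\phi_\mu'(\tau)=\tfrac12\big(1-(1+4\mu/\tau^2)^{-1/2}\big)\le\omega:=\mu/\tau^2.$$

Hence

$$\mathbf 1\{\lambda>\tau\}-\omega\le\phi'_\mu(\lambda)\le\mathbf 1\{\lambda>-\tau\}+\omega.$$

By (2.2), $W^{-\tau}-\omega I\preceq V\preceq W^\tau+\omega I$. It follows that

$$S_z(W^\tau)-\omega I\preceq S_z(V)\preceq S_z(W^{-\tau})+\omega I.$$

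By the monotonicity of eigenvalues, every eigenvalue of $S_z(V)$ has modulus at least $\sigma/12-\omega$. Since $\omega=16r\mu/\sigma^2\le\sigma/256$, this is at least $\sigma/13$. The upper bound in Lemma 2.3 completes the proof. $\square$

## 6 Proof of Lemma 3.4

Regularity is known to give linear convergence of methods that project onto nonconvex sets, see Lewis–Luke–Malick [14]. We avoid the projection onto $\mathcal C$ by using a short list of explicit moves. For related algorithmic use of the rank strata of $\mathcal C$, see Bao et al. [1].

*Proof.* Let $z=(x,s,y)=\Psi(p)$ and $R=\|G(z)\|$. We may assume that $R>0$. By (1.4), $\|p-p^*\|\le\sigma/4$. Put

$$(b,b',\ell)=G'(z)^*G(z)/R,$$

and let $\psi$ be the linear functional represented by this vector. Its norm is at most 2. For $\|\Delta\|\le R$, (1.3) and the concavity of the square root give

$$\|G(z+\Delta)\|\le R+\psi(\Delta)+\frac{\|G'(z)\Delta\|^2}{2R}+\frac{\|\Delta\|^2}2\le R+\psi(\Delta)+\frac{3\|\Delta\|^2}R.\tag{6.1}$$

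Set

$$\omega=\Big(\frac{\sigma}{16r}\Big)^2,\qquad\tau_2=\frac{\omega^2R}{64\sqrt r},\qquad\tau_1=\sqrt\omega\,\tau_2.$$

Write $x-s=\sum\lambda_ic_i$ with $|\lambda_1|\ge\dots\ge|\lambda_r|$, and define

$$\beta=\{i:|\lambda_i|<\tau_1\}\ \subseteq\ \chi=\{i:|\lambda_i|<\tau_2\}.$$

For $i\notin\beta$ and $j\ge i$, put

$$\rho_{ij}=\begin{cases}b_{ij}-(s_j/x_i)\,b'_{ij}&\text{if }\lambda_i>0,\\ b'_{ij}-(x_j/s_i)\,b_{ij}&\text{if }\lambda_i<0.\end{cases}$$

We claim that at least one of the following holds:

- (a) $\|\ell\|>\omega$;
- (b) $\|\rho_{ij}\|>\omega$ for some $i\notin\beta$ and $j\ge i$;
- (c) $b_\chi$ or $b'_\chi$ has an eigenvalue below $-\omega$.

*Proof of the claim.* Let $z'=(x',s',y)=\Psi(p')$ be obtained by setting the eigenvalues indexed by $\beta$ to zero. Then $\|z-z'\|=\|p-p'\|\le\sqrt r\,\tau_1\le\sigma/2$, so $p'\in B_\sigma(p^*)$.

By invariance of domain and (1.4), for small $t>0$ there is a point $z_t\in\mathcal C$ with

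$$G(z_t)=G(z')-tG(z)/R,\qquad\|z_t-z'\|\le\kappa t.$$

Let $d=(h,k,l)$ be a limit point of $(z_t-z')/t$ as $t\downarrow0$. Then $G'(z')d=-G(z)/R$, and therefore

$$\|d\|\le\kappa,\qquad\psi(d)\le-1+\kappa\|z-z'\|\le-\tfrac12.\tag{6.2}$$

Since $z_t\in\mathcal C$, we have $h_\beta,k_\beta\in\bar K$ and $x'\circ k+s'\circ h=0$. The last equation reads

$$(x'_i+x'_j)k_{ij}+(s'_i+s'_j)h_{ij}=0.\tag{6.3}$$

Suppose that (a), (b) and (c) all fail. Consider a pair $i\le j$ with $i\notin\beta$ and $\lambda_i>0$; the case $\lambda_i<0$ is symmetric. If $j\notin\beta$, then (6.3) shows that this pair contributes $\langle\rho_{ij},h_{ij}\rangle$ to $\psi(d)$. If $j\in\beta$, then $k_{ij}=0$ and the contribution is $\langle b_{ij},h_{ij}\rangle$. In this second case there are two possibilities.

- If $i\notin\chi$, then $\|b_{ij}\|\le\omega+2\tau_1/\tau_2\le3\sqrt\omega$.
- If $i\in\chi$, we use $(b+\omega e)_\chi\in\bar K$ and $\|b_{ii}\|=\|\rho_{ii}\|\le\omega$. The $2\times2$ determinant inequality gives
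$$\|b_{ij}\|^2\le2(\|b_{ii}\|+\omega)(\|b_{jj}\|+\omega)\le12\omega.$$

Thus each coefficient has norm at most $4\sqrt\omega$. There are at most $r^2$ pairs, so by the Cauchy–Schwarz inequality they contribute at least $-4r\sqrt\omega\,\|d\|$ in total.

The remaining part of $\psi(d)$ is

$$\langle\ell,l\rangle+\langle b,h_\beta\rangle+\langle b',k_\beta\rangle\ge-\omega\big(\|l\|+\operatorname{tr}h_\beta+\operatorname{tr}k_\beta\big)\ge-3r\sqrt\omega\,\|d\|.$$

Hence $\psi(d)\ge-7r\kappa\sqrt\omega=-7/16$. This contradicts (6.2) and proves the claim.

*Construction of the step.* In cases (a) and (b), put $t=\omega\tau_1/4$. In case (a), take $\Delta=(0,0,-t\ell/\|\ell\|)$.

In case (b), assume by symmetry that $\lambda_i>0$. If $j=i$, take $\Delta=(-t\rho_{ii}/\|\rho_{ii}\|,0,0)$. This stays in $\mathcal C$ because $t<x_i$. If $j>i$, put $\xi=-\sqrt2\rho_{ij}/\|\rho_{ij}\|$ and

$$\Delta=\Big(t\xi+\frac{t^2}{x_i}c_j,\ \ -\frac{ts_j}{x_i}\xi+\frac{t^2s_j}{x_i^2}c_i,\ \ 0\Big).$$

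In the $2\times2$ algebra spanned by $c_i,c_j,\xi$, this is the substitution

$$(X,S)\mapsto(MXM^{T},M^{-T}SM^{-1}),\qquad M=\begin{pmatrix}1&0\\t/x_i&1\end{pmatrix}.$$

Hence $z+\Delta\in\mathcal C$. Since $x_i\ge\max\{s_j,\tau_1\}$, we have

$$\psi(\Delta)\le-\sqrt2\,\omega t+2\sqrt2\,t^2/\tau_1=-\omega t/\sqrt2.$$

All of these moves thus satisfy $\psi(\Delta)\le-\omega t/\sqrt2$ and $\|\Delta\|\le3t$. As $\tau_1\le R/64$, inequality (6.1) shows that the residual decreases by at least $\omega t/2=\omega^2\tau_1/8$.

In case (c), assume by symmetry that $\langle b,c\rangle<-\omega$ for a primitive idempotent $c\in E_\chi$. Put $t=\omega R/16$ and

$$\Delta=(tc-x_\chi,\ -s_\chi,\ 0).$$

Again $z+\Delta\in\mathcal C$. Since $\|(x_\chi,s_\chi)\|\le\sqrt r\,\tau_2=\omega t/4$, we have

$$\psi(\Delta)\le-\omega t/2,\qquad3\|\Delta\|^2/R\le4t^2/R=\omega t/4.$$

The residual therefore decreases by at least $\omega^2R/64\ge\omega^2\tau_1/8$.

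In every case, the relative decrease is at least

$$\frac{\omega^2\tau_1}{8R}=\frac{\omega^{9/2}}{512\sqrt r}\ge2^{-45}(r\kappa)^{-10}.$$

Finally, $\|\Delta\|\le R$, so $p^+=\Psi^{-1}(z+\Delta)$ satisfies $\|p^+-p^*\|\le\sigma/4+\sqrt2R<\sigma$. The only spectral decompositions needed are those of $x-s$, $b_\chi$ and $b'_\chi$. $\square$
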